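# On the connectedness of the subdifferential of convex epi-pointed functions in Fréchet spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Correa, Hantoute and Pérez-Aros proved that a proper convex lower semicontinuous epi-pointed function on a locally convex space is subdifferentiable on a dense subset of its domain. We ask whether this subset is connected. For the weak topology it always is. For the initial topology of a Fréchet space there is a dichotomy. If, for some continuous seminorm $p$, every weakly null sequence with $p(x_n)\to0$ is null, then the subset is connected for all such functions. Otherwise, as in $L^2_{\rm loc}(\mathbb R)$, it can be homeomorphic to an infinite subset of the Cantor set. It is pathwise connected for all such functions if and only if $p$ can be chosen to be a norm. This last condition also characterizes the Fréchet spaces in which the approximating points can be chosen continuously, and those in which the limiting chain rule for restrictions to closed subspaces holds with sequences instead of nets.

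**Keywords** Epi-pointed functions · Fréchet spaces · Brøndsted–Rockafellar theorem · Connectedness · Support points

**Mathematics Subject Classification** 49J53 · 46A04 · 46A55 · 52A41

## 1 Introduction

The Brøndsted–Rockafellar theorem [2] fails in general outside Banach spaces. Correa, Hantoute and Pérez-Aros [3] restored it, in every locally convex space, for proper convex lower semicontinuous (lsc) functions $f$ that are epi-pointed. For these functions $\operatorname{dom}\partial f$ is dense in $\operatorname{dom}f$, and Thibault's limiting calculus [18] holds with nets. It is then natural to ask whether the approximating points can follow the approximated point continuously and, first of all, whether $\operatorname{dom}\partial f$ is connected.

We answer these questions for all Fréchet spaces. Say that $X$ has *property (S)* if, for some continuous seminorm $p$, every weakly null sequence with $p(x_n)\to0$ converges to $0$. The table gives the necessary and sufficient condition on a Fréchet space for $\operatorname{dom}\partial f$ to have the indicated property for every $f$ as above.

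| | weak topology | initial topology |
|---|---|---|
| connected | no condition | (S) |
| pathwise connected | a continuous norm | (S) and a continuous norm |

The same table holds for the graph of $\partial f$, and its first entry holds in every locally convex space. We also prove the following.

1. Every Fréchet space without (S) carries such a function, with infinite-dimensional domain, for which $\operatorname{dom}\partial f$ is zero-dimensional. It also contains an infinite-dimensional weakly compact convex set whose proper support points form a zero-dimensional set.
2. The approximating points can always be given by continuous maps exactly when the Fréchet space has (S) and a continuous norm.
3. The same condition is necessary and sufficient for replacing nets by sequences in the chain rule of [3] for inclusions of closed subspaces.

The closest earlier work concerns Banach spaces. Connectedness of support points was studied under weak compactness assumptions by Phelps [15] and Luna [12]. De Bernardi and Veselý [5] proved that the support points of a bounded closed convex set, in a Banach space of dimension at least two, form a pathwise connected set. Veselý [19] and De Bernardi [4] obtained further results of this kind, including results on the domain, range and graph of subdifferentials. Our positive results in Fréchet spaces on connectedness and continuous approximation go through the Banach case, for which we claim no novelty.

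The main work lies in the converses (Sects. 5 and 6). Like the supportless sets of Klee [9] and Peck [14], our examples use the fact that a continuous functional is controlled by a single seminorm. For epi-pointed functions, however, subgradients cannot be eliminated, and the task is to control where they occur.

## 2 Notation and preliminary results

All spaces are real and Hausdorff. The dual $X^*$ of a locally convex space (lcs) $X$ carries the strong topology unless stated otherwise. For subsets of $X\times X^*$, the word "weakly" refers to the weak topology on the factor $X$. In a Fréchet space, $(p_k)_{k\ge1}$ denotes an increasing sequence of continuous seminorms such that every continuous seminorm is at most some $p_k$.

We write $\Gamma_0(X)$ for the proper lsc convex functions, $f^*$ for the conjugate, $\partial_\varepsilon f$ for the $\varepsilon$-subdifferential, $\partial f=\partial_0f$, and $[f\le r]$ for a sublevel set. Following [3], $f\in\Gamma_0(X)$ is *epi-pointed* if $f^*$ is finite and Mackey continuous at some point $u^*$. This is equivalent to $f-u^*$ being *weakly inf-compact*, that is, having weakly compact sublevel sets [11, Theorem 6.3.9]. We denote this class of functions by $\Gamma_e(X)$.

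**Proposition 2.1** ([3, Corollary 4.3 and Theorem 4.6]) *Let $X$ be an lcs and $f\in\Gamma_e(X)$.*

*(a) Every $x\in\operatorname{dom}f$ is the limit of a net $(x_i)$ in $\operatorname{dom}\partial f$ with $f(x_i)\to f(x)$.*

*(b) Let $M\subset X$ be a closed subspace, $x_0\in M\cap\operatorname{dom}f$ and $m^*\in\partial(f|_M)(x_0)$. There is a net $(x_i,x_i^*)$ in $\operatorname{gph}\partial f$ such that*
$$x_i\to x_0,\qquad f(x_i)\to f(x_0),\qquad\langle x_i^*,x_i-x_0\rangle\to0,\qquad x_i^*|_M\xrightarrow{w^*}m^*.$$

We say that $X$ satisfies the *sequential chain rule* if the net in (b) can always be taken to be a sequence.

Besides Fenchel duality and the sum rule with a continuous summand, we use the following classical facts.

**Proposition 2.2** *(a) ([2]) If $E$ is a Banach space, $g\in\Gamma_0(E)$ and $y\in\partial_\varepsilon g(e)$, there is $(e',y')\in\operatorname{gph}\partial g$ with $\|e'-e\|\le\sqrt\varepsilon$ and $\|y'-y\|\le\sqrt\varepsilon$.*

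*(b) ([10, §24.1]) Weakly compact subsets of a Fréchet space are weakly sequentially compact.*

*(c) ([1]) A Fréchet space without a continuous norm has a complemented subspace isomorphic to $\mathbb R^{\mathbb N}$.*

*(d) ([6, §6.1]) If a closed continuous map onto a connected space has connected fibres, then its domain is connected.*

*(e) ([7, §1.3]; see also [8]) A separable metrizable space that is a countable union of closed zero-dimensional subspaces is zero-dimensional, and it embeds in the Cantor set.*

Here *zero-dimensional* means having a base of sets that are both open and closed.

## 3 The class of spaces with property (S)

**Definition 3.1** A continuous seminorm $p$ on a Fréchet space $X$ has *property (S)* if
$$x_n\to0\ \text{weakly and}\ p(x_n)\to0\quad\Longrightarrow\quad x_n\to0 .$$
The space $X$ has (S) if some continuous seminorm does.

For $p=0$ this is the Schur property. Larger continuous seminorms inherit (S), so $X$ has (S) and a continuous norm exactly when some continuous norm has (S). This happens in particular when one continuous norm induces the topology on every bounded set (compare [17]). The following examples show that the two conditions are independent.

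*Example 3.2* Banach spaces and the Schwartz space $\mathcal S(\mathbb R)$ have (S) and a continuous norm. So does $\bigcap_kH^k(\mathbb R)$, because $\|u\|_{H^k}^2\le\|u\|_{L^2}\|u\|_{H^{2k}}$.

*Example 3.3* The Montel spaces $\mathbb R^{\mathbb N}$ and $C^\infty(\mathbb R)$ have (S), with $p=0$, but no continuous norm.

*Example 3.4* The spaces $\ell_2^{\mathbb N}$, $L^2_{\rm loc}(\mathbb R)$ and $C(\mathbb R)$ have neither. In each of them, every continuous seminorm vanishes on some weakly null sequence that is not null.

*Example 3.5* Consider the space of double sequences for which all the norms
$$\|x\|_k^2=\sum_{j\le k}\sum_nx_{jn}^2+\sum_{j>k}\sum_nn^{-2}x_{jn}^2$$
are finite. It has a continuous norm but fails (S): the unit vectors of row $k+1$ are weakly null and $\|\cdot\|_k$-null, but not null.

## 4 Connectedness of the subdifferential and consequences

We begin with the statement that needs no assumption on the space.

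**Theorem 4.1** *If $X$ is an lcs and $f\in\Gamma_e(X)$, then $\operatorname{gph}\partial f$ is weakly connected.*

*Proof* Subtracting a linear form, we assume that $f$ is weakly inf-compact. Given $(x_0,x_0^*)\in\operatorname{gph}\partial f$, put
$$C=\{(t,x)\in[0,1]\times X:\ tx_0^*\in\partial f(x),\ \langle x_0^*,x-x_0\rangle\le0\}.$$
This set is weakly closed, and on it $f(x)\le f(x_0)+t\langle x_0^*,x-x_0\rangle\le f(x_0)$. So $C$ is weakly compact.

The fibres of $C$ over $[0,1]$ are convex, and the fibre over $1$ contains $x_0$. For $t<1$, the function $f-tx_0^*=(1-t)f+t(f-x_0^*)$ is weakly inf-compact. It therefore has a minimizer, which belongs to the fibre over $t$ by monotonicity of $\partial f$.

By Proposition 2.2(d), $C$ is weakly connected. Its image under $(t,x)\mapsto(x,tx_0^*)$ lies in the graph, contains $(x_0,x_0^*)$, and meets the convex set $\operatorname{argmin}f\times\{0\}$. ∎

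The next auxiliary lemma is in the line of [4, 19], and we prove it in the form we need. The function $\Psi$ comes from Simons and Zălinescu [16], and the iteration from Marques Alves and Svaiter [13]; see also [3, Theorem 5.4].

**Lemma 4.2** *Let $E$ be a Banach space, $g\in\Gamma_0(E)$ and $G=\operatorname{gph}\partial g$. Give $W=E\times E^*$ the norm $(\|e\|^2+\|y\|^2)^{1/2}$. There is a continuous map $R:W\to G$ with $\|Rz-z\|\le5\operatorname{dist}(z,G)$. In particular, $G$ is pathwise connected.*

*Proof* The set $G$ is closed and nonempty; write $d=\operatorname{dist}(\cdot,G)$. For $w=(e,y)$ and $z\in W$ put
$$c(w)=\langle y,e\rangle,\qquad\Delta(w)=g(e)+g^*(y)-c(w),\qquad\Psi(z,w)=\Delta(w)+c(w-z)+\tfrac12\|w-z\|^2 .$$
Then $\Psi(z,w)\ge\Delta(w)\ge0$, the function $\Delta$ is lsc, and $G=[\Delta\le0]$. If $z=(e_0,y_0)$ and $h=\frac12\|\cdot-e_0\|^2-y_0$, then
$$\Psi(z,w)=g(e)+h(e)+g^*(y)+h^*(-y).$$
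So $\Psi(z,\cdot)$ is convex, and its infimum is $0$ by Fenchel duality.

Adding two Fenchel–Young inequalities gives $\Delta(w)+\Delta(v)+c(w-v)\ge0$ for all $v,w$. With $v=z$ we get
$$\tfrac12\|w-z\|^2\le\Psi(z,w)+\Delta(z).\tag{1}$$
Now take $v\in G$, put $s=\|w-z\|$, and use $c(w-v)\le c(w-z)+s\|z-v\|+\frac12\|z-v\|^2$. This gives
$$\tfrac12s^2-s\,d(z)-\tfrac12d(z)^2\le\Psi(z,w).\tag{2}$$

On $\Omega=W\setminus G$ we construct continuous maps $w_n$ with $w_0(z)=z$ and
$$\Psi(w_{n-1}(z),w_n(z))<4^{-n}d(z)^2 .$$
Given $w_{n-1}$, this inequality has a constant solution near each point of $\Omega$. A locally finite partition of unity glues these solutions, by convexity of $\Psi$ in its second variable.

By (2), $\|w_1(z)-z\|\le3d(z)$. By (1), $\|w_{n+1}(z)-w_n(z)\|\le2^{1-n}d(z)$ for $n\ge1$. Hence $(w_n)$ converges locally uniformly to a map $R$ with $\|Rz-z\|\le5d(z)$ and $\Delta(Rz)=0$. The identity on $G$ extends $R$ continuously. ∎

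**Theorem 4.3** *Let $X$ be a Fréchet space and $f\in\Gamma_e(X)$.*

*(a) If $X$ has (S), then $\operatorname{gph}\partial f$ is connected.*

*(b) If $X$ has a continuous norm, then $\operatorname{gph}\partial f$ is weakly pathwise connected.*

*(c) If $X$ has both, then $\operatorname{gph}\partial f$ is pathwise connected.*

*Proof* We assume that $f$ is weakly inf-compact. For a continuous seminorm $p$, let $E$ be the completion of the normed space $X/\ker p$, and let $\pi:X\to E$ be the canonical map. Put
$$g(e)=\inf\{f(x):\pi x=e\}.$$
The infimum is attained when it is finite, and $[g\le r]=\pi([f\le r])$ is weakly compact. Thus $g\in\Gamma_0(E)$. For $y\in E^*$, we have $\pi^*y\in\partial f(x)$ if and only if $f(x)=g(\pi x)$ and $y\in\partial g(\pi x)$. Consequently $\Pi(x,y)=(\pi x,y)$ maps
$$G_p=\{(x,y)\in X\times E^*:\pi^*y\in\partial f(x)\}$$
continuously onto $G=\operatorname{gph}\partial g$, with convex fibres.

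Suppose that $(x_n,y_n)\in G_p$ and $\Pi(x_n,y_n)\to(e,y)\in G$. Then
$$f(x_n)=g(\pi x_n)\le g(e)+\langle y_n,\pi x_n-e\rangle\to g(e).$$
So a subsequence of $(x_n)$ converges weakly to a point $x$ with $\pi x=e$ and $f(x)\le g(e)$. It follows that $(x,y)\in G_p$. Moreover $p(x_n-x)\to0$, so the subsequence converges in $X$ if $p$ has (S).

Hence, if $p$ has (S), then $\Pi$ is closed, and $G_p$ is connected by Lemma 4.2 and Proposition 2.2(d). If $p$ is a norm, then $\Pi$ is bijective and $\Pi^{-1}$ is continuous for the weak topology of $X$. If $p$ is a norm with (S), then $\Pi$ is a homeomorphism.

Finally, any two points of $\operatorname{gph}\partial f$ lie in the image of $G_p$ under the continuous map $(x,y)\mapsto(x,\pi^*y)$, once $p$ is large enough. ∎

We next obtain a continuous form of Proposition 2.1(a).

**Theorem 4.4** *Let $X$ be a Fréchet space with (S) and a continuous norm, and let $f\in\Gamma_e(X)$. There are continuous maps $(\rho_n,\rho_n^*):X\to\operatorname{gph}\partial f$ such that $\rho_n(x)\to x$ and $f(\rho_n(x))\to f(x)$ for every $x\in\operatorname{dom}f$.*

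*Proof* Keep the setting of the previous proof, with $p$ a norm having (S). Let $R_n$ be given by Lemma 4.2 for the norm $n\|\cdot\|$ on $E$, whose dual norm is $n^{-1}\|\cdot\|$. Let $d_n$ be the corresponding distance to $G$. For $x\in X$ put
$$(x_n,y_n)=\Pi^{-1}R_n(\pi x,0),\qquad\rho_n(x)=x_n,\qquad\rho_n^*(x)=\pi^*y_n .$$
These maps are continuous.

Let $x\in\operatorname{dom}f$, $\varepsilon>0$ and $y\in\partial_\varepsilon g(\pi x)$. Proposition 2.2(a), applied with the norm $n\|\cdot\|$, gives $d_n(\pi x,0)\le\sqrt{2\varepsilon}+\|y\|/n$. Thus $d_n(\pi x,0)\to0$, and therefore $n\,p(x_n-x)\to0$ and $\|y_n\|/n\to0$. It follows that
$$f(x_n)\le f(x)+\|y_n\|\,p(x_n-x)\to f(x).$$
So $(x_n)$ stays in a weakly compact set. Since $p$ is a norm, its only weak cluster point is $x$. By (S), $x_n\to x$, and lower semicontinuity gives $f(x_n)\to f(x)$. ∎

The sequential chain rule follows from a penalization of the kind that is usual in fuzzy calculus.

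**Theorem 4.5** *A Fréchet space with (S) and a continuous norm satisfies the sequential chain rule.*

*Proof* Let $f,M,x_0,m^*$ be as in Proposition 2.1(b). Extend $m^*$ to $x^*\in X^*$, and take $u^*$ with $f-u^*$ weakly inf-compact. Let $p\ge|u^*-x^*|$ be a continuous norm with (S). The continuous seminorms $\delta_n(x)=\inf_{v\in M}p_n(x-v)$ vanish on $M$ and increase to $+\infty$ outside $M$. Put
$$\varphi_n=f-x^*+p(\cdot-x_0)^2+\delta_n,\qquad\mu=(f-x^*)(x_0)=\min_M(f-x^*).$$
There is a constant $C$ such that $\varphi_n\ge f-u^*-C$ for all $n$. Hence $\varphi_n$ has a minimizer $x_n$, with $\varphi_n(x_n)\le\varphi_n(x_0)=\mu$, and $(x_n)$ lies in a weakly compact set.

A weak cluster point $\bar x$ of $(x_n)$ satisfies $\varphi_k(\bar x)\le\mu$ for all $k$. So $\bar x\in M$, and then $p(\bar x-x_0)=0$. Thus $x_n\to x_0$ weakly, and $\liminf(f-x^*)(x_n)\ge\mu$. Together with $\varphi_n(x_n)\le\mu$, this gives
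$$f(x_n)\to f(x_0),\qquad p(x_n-x_0)\to0,\qquad\delta_n(x_n)\to0 .$$
By (S), $x_n\to x_0$.

The sum rule gives $x_n^*=x^*-v_n^*-w_n^*\in\partial f(x_n)$ with $|v_n^*|\le2p(x_n-x_0)\,p$ and $|w_n^*|\le\delta_n$. Therefore $x_n^*|_M\to m^*$, even uniformly on $M\cap[p\le1]$, and $\langle x_n^*,x_n-x_0\rangle\to0$. ∎

## 5 Spaces without property (S)

In this section $X$ is a Fréchet space without (S). We fix a partition of $\{1,2,\dots\}$ into infinite sets $N_1,N_2,\dots$, and put $N_0=\{0\}$.

**Lemma 5.1** *There is a biorthogonal system $(z_m,z_m^*)_{m\ge0}$ in $X\times X^*$ such that, for every $k\ge1$:*

*(a) $p_k(z_m)\le2^{-m}$ for $m\in N_k$;*

*(b) the sequence $(z_m)_{m\in N_k}$ is weakly null;*

*(c) $q_k:=\sup_{m\in N_k}|z_m^*|$ is a continuous seminorm.*

*Proof* Since $p_k$ fails (S), there are a weakly null sequence $(e_n^k)_n$ and a continuous seminorm $r_k$ with $p_k(e_n^k)\to0$ and $r_k(e_n^k)\ge1$.

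If $L\subset X$ is a finite-dimensional subspace, the $r_k$-distance from $e_n^k$ to $L$ is at least $1/3$ for large $n$. Indeed, suppose that $r_k(e_n^k-v_n)<1/3$ along a subsequence, with $v_n\in L$. We may assume that $r_k(v_n-v)\to0$ for some $v\in L$. Weak lower semicontinuity gives $r_k(v)\le1/3$. Hence $\limsup r_k(e_n^k)\le2/3$ along this subsequence, a contradiction.

Start with any pair such that $\langle z_0^*,z_0\rangle=1$. Let $m\in N_k$, $k\ge1$, and suppose the earlier pairs are chosen. Put
$$L=\operatorname{span}\{z_l:l<m\},\qquad v_n=\sum_{l<m}\langle z_l^*,e_n^k\rangle z_l .$$
Then $v_n\to0$ in $X$. Take $n\ge m$ so large that $p_m(v_n)\le2^{-m}$, and that $z_m:=e_n^k-v_n$ satisfies (a) and has $r_k$-distance at least $1/3$ from $L$.

The earlier functionals vanish at $z_m$. The Hahn–Banach theorem gives $z_m^*$ vanishing on $L$, with $\langle z_m^*,z_m\rangle=1$ and $|z_m^*|\le3r_k$. Properties (b) and (c) follow. ∎

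Let $B$ be the cube of sequences $(a_m)_{m\ge0}$ in $[-3,3]$, with the product topology. Put
$$|a|_k=\sum_{m\in N_k}|a_m|,\qquad Q=\{a\in B:|a|_k\le3\text{ for all }k\ge0\},\qquad Ta=\sum_ma_mz_m\quad(a\in Q).$$
The series converges absolutely for each $p_j$: use (a) on the sets $N_k$ with $k\ge j$, and boundedness of $(z_m)_{m\in N_k}$ on the finitely many others. The same splitting, together with (b), shows that $\sum a_m\langle x^*,z_m\rangle$ converges uniformly on $Q$ for every $x^*\in X^*$.

So $T$ is an affine homeomorphism of the compact set $Q$ onto $K:=T(Q)$ with its weak topology. In the initial topology, $K$ is separable. We put $M=\ker z_0^*$.

The next lemma is the key tool. It produces a function such that, at points where its slope is controlled by $p_k$, the continuous seminorm $q_k$ detects membership in a prescribed weakly open set.

**Lemma 5.2** *Let $O_1,O_2,\dots$ be relatively weakly open subsets of $K$. There is a weakly inf-compact $f\in\Gamma_0(X)$ with the following properties.*

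*(a) The set $\operatorname{dom}f$ is an infinite-dimensional subset of $K$ containing $0$ and $z_0$. Every $x^*\in X^*$ that attains its supremum on $\operatorname{dom}f$ vanishes on it.*

*(b) If $k\ge1$ and $x\in\operatorname{dom}f$ satisfy*
$$f(x+v)\ge f(x)-p_k(v)\quad\text{for all }v\in M,\tag{3}$$
*then $q_k(x)\ge3/8$ when $x\in O_k$, and $q_k(x)\le1/8$ when $x\notin O_k$.*

*Proof* **Step 1: encoding the open sets.** Fix $k\ge1$ and an open set $U_k\subset B$ with $U_k\cap Q=T^{-1}(O_k)$. It is a countable union of basic open sets. So there are continuous functions $h_n\ge0$ on $B$, each depending on finitely many coordinates, such that
$$h_{n+1}\ge2h_n,\qquad U_k=\bigcup_n\{h_n>0\}.$$
Put $s_0=0$, $s_n=\min\{1,(h_n-1)_+\}$ and $\theta_{k,n}=s_n-s_{n-1}\ge0$. If $s_n(a)>0$, then $s_{n+1}(a)=1$. Hence at each point of $U_k$ the functions $\theta_{k,n}$ have sum $1$, and at most two of them are nonzero. Outside $U_k$ they all vanish.

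Enumerate the family $(\theta_{k,n})_{k,n\ge1}$ as $(\theta_i)_{i\ge1}$, and let $k(i)$ be the first index of $\theta_i$. Then
$$\sum_{k(i)=k}\theta_i\le1\ \text{ on }B,\qquad\sup_{k(i)=k}\theta_i\ge\tfrac12\ \text{ on }U_k,\qquad\sup_{k(i)=k}\theta_i=0\ \text{ outside }U_k.\tag{4}$$

**Step 2: the function.** Put $\varepsilon_i=2^{-i-4}$, $m_0=0$ and $w_0=1$. We choose indices $m_0<m_1<\cdots$ with $m_i\in N_{k(i)}$, weights $w_i>0$, and polynomials $\alpha_i$ in the variables $b_0,\dots,b_{i-1}$. A sequence $b=(b_i)_{i\ge0}$ in $[-3,3]$ is identified with the point $a\in B$ that has $a_{m_i}=b_i$ and all other coordinates zero. For $i\ge1$ we require:

- (i) $|\alpha_i(b)-\theta_i(b)|\le\varepsilon_i$ for all such $b$;
- (ii) $F_i(b):=b_0^2+\sum_{l=1}^iw_l(b_l-\alpha_l(b))^2$ has a positive definite Hessian on $[-3,3]^{i+1}$;
- (iii) $w_i\le w_{i-1}\varepsilon_{i-1}^2/100$ and $2^{-m_i}\le w_i\varepsilon_i^2/20$.

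At stage $i$, the function $\theta_i$ depends only on the coordinates up to some index $n_i$, and we shall take $m_i>n_i$. Thus $\theta_i(b)$ is an already determined continuous function of $b_0,\dots,b_{i-1}$. The Weierstrass theorem gives $\alpha_i$.

With $F_0(b)=b_0^2$, the second derivative of $F_i$ in a direction $(v,s)\in\mathbb R^i\times\mathbb R$ is
$$D^2F_{i-1}[v,v]-2w_i(b_i-\alpha_i)D^2\alpha_i[v,v]+2w_i(s-D\alpha_i[v])^2 .$$
By compactness, the first two terms add up to at least $(c-Cw_i)|v|^2$, where $c>0$ and $C$ do not depend on $w_i$. So (ii) and the first half of (iii) hold for small $w_i$. We then choose $m_i$ large enough.

Since $|b_l-\alpha_l(b)|\le5$, the functions $F_i$ converge uniformly on the cube to a continuous convex function $F$. Let
$$\psi(s)=\max\Big\{0,\frac1{3-s}-1\Big\}\quad(0\le s<3),\qquad\psi(3)=+\infty .$$
This function is convex, nondecreasing and lsc, and it vanishes on $[0,2]$. Define
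$$f(x)=F(b)+\sum_{k\ge0}\psi(|b|_k)\quad\text{if }x=\sum_ib_iz_{m_i}\text{ with }b\in Q,$$
and $f=+\infty$ elsewhere.

Then $f$ is convex and weakly lsc with domain in $K$, so it is weakly inf-compact. It is finite at $0$ and at every $z_{m_i}$. If $x\in\operatorname{dom}f$, then $|b|_k<3$ for all $k$. So for each $i$ we have $x\pm\delta z_{m_i}\in\operatorname{dom}f$ when $\delta$ is small. This proves (a).

**Step 3: proof of (b).** Let $x=Tb$ satisfy (3). We show by induction over the indices $i$ with $k(i)=k$ that
$$|b_i-\alpha_i(b)|\le\varepsilon_i.\tag{5}$$
Suppose that (5) holds for the earlier such indices. Define $b'$ by
$$b_i'=\alpha_i(b),\qquad b_l'=0\ \text{ if }l>i\text{ and }k(l)=k,\qquad b_l'=b_l\ \text{ otherwise.}$$
For $l\le i$ with $k(l)=k$ we have $|b_l'|\le\theta_l(b)+2\varepsilon_l$. By (4), $|b'|_k\le9/8$. Hence $b'\in Q$, and none of the terms involving $\psi$ increases when $b$ is replaced by $b'$. The point $x'=Tb'$ satisfies $x'-x\in M$ and, by Lemma 5.1(a) and (iii),
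$$p_k(x'-x)\le5\sum_{l\ge i}2^{-m_l}\le10\cdot2^{-m_i}\le\tfrac12w_i\varepsilon_i^2 .$$
In the series defining $F$, the terms of index less than $i$ are unchanged, and the term of index $i$ becomes zero. Therefore
$$f(x')-f(x)\le-w_i(b_i-\alpha_i(b))^2+25\sum_{l>i}w_l\le-w_i(b_i-\alpha_i(b))^2+\tfrac12w_i\varepsilon_i^2 .$$
These two estimates and (3) give (5).

By (5) and (i), $|b_i-\theta_i(b)|\le1/8$ whenever $k(i)=k$. Since $q_k(x)=\sup_{k(i)=k}|b_i|$, statement (b) follows from (4). ∎

**Theorem 5.3** *On every Fréchet space without (S) there is $f\in\Gamma_e(X)$, with infinite-dimensional domain, such that $\operatorname{dom}\partial f$ is homeomorphic to an infinite subset of the Cantor set.*

*Proof* Let $\mathcal V$ be the countable family of sets $\{x\in K:p_l(x-c)\le1\}$, where $l\ge1$ and $c$ runs through a countable dense subset of $K$. These sets are weakly closed. Every point of $K$ has a neighbourhood base in $K$, for the initial topology, consisting of members of $\mathcal V$.

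Apply Lemma 5.2 to a sequence $(O_k)$ in which each set $K\setminus V$, $V\in\mathcal V$, appears infinitely often. The sets
$$D_j=\{x\in X:f(x)\le f(x')+p_j(x'-x)\text{ for all }x'\in\operatorname{dom}f\}$$
are closed, and $\operatorname{dom}\partial f=\bigcup_jD_j$ by the sum rule.

Given $j$ and $V\in\mathcal V$, choose $k\ge j$ with $O_k=K\setminus V$. Every point of $D_j$ satisfies (3), so
$$V\cap D_j=\{x\in D_j:q_k(x)<1/4\}.$$
Thus the closed set $V\cap D_j$ is also open in $D_j$. Hence each $D_j$ is zero-dimensional, and Proposition 2.2(e) applies. The set $\operatorname{dom}\partial f$ is infinite because it is dense in $\operatorname{dom}f$. ∎

A different choice of the open sets shows that nets are needed in Proposition 2.1(b).

**Proposition 5.4** *In a Fréchet space without (S), the sequential chain rule fails for some closed hyperplane.*

*Proof* Write $t=z_0^*$, so that $M=\ker t$. Apply Lemma 5.2 with $O_k=\{x\in K:t(x)>0\}$ for all $k$. Put $g=f-\sqrt t$ where $t\ge0$, and $g=+\infty$ elsewhere. Then $g\in\Gamma_e(X)$, since its sublevel sets are closed convex subsets of $K$.

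If $x\in M\cap\operatorname{dom}g$ and $0<s<1$, then
$$g(x+s(z_0-x))-g(x)\le s\,(f(z_0)-f(x))-\sqrt s .$$
So $\partial g(x)=\emptyset$, and $t>0$ on $\operatorname{dom}\partial g$.

Let $x_0$ minimize $f$ on $M$. Then $0\in\partial(g|_M)(x_0)$, and Lemma 5.2(b) gives $q_k(x_0)\le1/8$ for all $k$.

Let $(x_n,x_n^*)$ be any sequence in $\operatorname{gph}\partial g$ with $x_n^*|_M\to0$ weak\*. By the Banach–Steinhaus theorem, there is $k$ such that $|x_n^*|\le p_k$ on $M$ for all $n$. Since $t$ is constant on $x_n+M$, each $x_n$ satisfies (3). As $x_n\in O_k$, we get $q_k(x_n)\ge3/8$. Hence $(x_n)$ does not converge to $x_0$. ∎

## 6 Spaces without a continuous norm

We now work in $\mathbb R^{\mathbb N}$, where the weak and initial topologies coincide. Its dual is the space $c_{00}$ of finitely supported sequences, and $e_k$ denotes the $k$-th unit vector. The construction starts from a function of two variables. Put $\chi(u)=\sqrt{1+u^2}$.

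**Lemma 6.1** *There is a convex function $H:\mathbb R^2\to\mathbb R$, $1$-Lipschitz in each variable, such that every $(\xi,\eta)\in\partial H(u,0)$ satisfies $\xi=\chi'(u)$ and, if $u\ne0$, $\eta=\sin(1/u)$.*

*Proof* Let $\ell_v(u)=(1+uv)/\sqrt{1+v^2}$ be the tangent to $\chi$ at $v$, and put
$$H(u,s)=\sup_{v\ne0}\{\ell_v(u)+s\sin(1/v)\}.$$
This function is convex and $1$-Lipschitz in each variable, and $H(\cdot,0)=\chi$. This determines $\xi$.

Let $u\ne0$. For $s\ne0$, choose $v_s$ attaining the supremum within $s^2$. Then $\ell_{v_s}(u)\to\chi(u)$ as $s\to0$. This forces $v_s\to u$, because $\ell_v(u)/\chi(u)$ is the cosine of the angle between $(1,u)$ and $(1,v)$. The inequalities
$$s\sin(1/u)\le H(u,s)-\chi(u)\le s\sin(1/v_s)+s^2$$
now show that $H(u,\cdot)$ has derivative $\sin(1/u)$ at $0$. ∎

**Theorem 6.2** *There is $f\in\Gamma_e(\mathbb R^{\mathbb N})$ such that the sets $\partial f^*(y)$, $y\in c_{00}$, are nonempty, pairwise disjoint, and are exactly the path components of $\operatorname{dom}\partial f$. Moreover, $\partial f^*(y)\subset y+[-1,1]^{\mathbb N}$.*

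*Proof* Choose $(j_k,r_k)_{k\ge2}$ in $\mathbb N\times\mathbb Q$, with $1\le j_k<k$, so that every pair appears infinitely often. For $y\in c_{00}$ put
$$\Phi(y)=\tfrac12\sum_jy_j^2+\sum_{k\ge2}2^{-k}\big[H(y_{j_k}-r_k,\,y_k)-H(-r_k,0)\big].$$
This function is finite and convex. It is therefore continuous for the Mackey topology of $c_{00}$, which is the finest locally convex topology. So $f:=\Phi^*$ belongs to $\Gamma_e(\mathbb R^{\mathbb N})$, $f^*=\Phi$, and $\operatorname{dom}\partial f=\bigcup_y\partial\Phi(y)$.

The set $\partial\Phi(y)$ consists of the points
$$y+c,\qquad c=\sum_{k\ge2}2^{-k}(\xi_ke_{j_k}+\eta_ke_k),\qquad(\xi_k,\eta_k)\in\partial H(y_{j_k}-r_k,\,y_k).\tag{6}$$
Indeed, these points form a nonempty compact convex set, whose support function is $\Phi'(y;\cdot)$ by dominated convergence. Note that $\|c\|_1\le1$, which gives the last assertion of the theorem.

**Step 1: the subgradient is coordinatewise continuous.** Suppose that $a^n=y^n+c^n\in\partial\Phi(y^n)$ converges to $a=y+c\in\partial\Phi(y)$, with representations as in (6). Every subsequence has a further subsequence along which $(\xi_k^n,\eta_k^n)$ converges, for each $k$, to some $(\tilde\xi_k,\tilde\eta_k)$. Along it, $c^n\to\tilde c$ in $\ell_1$, and $y^n$ converges coordinatewise to $\tilde y:=y+c-\tilde c\in\ell_1$. Since $\partial H$ is monotone and has a closed graph,
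$$0\le\sum_k2^{-k}\big[(\tilde\xi_k-\xi_k)(\tilde y_{j_k}-y_{j_k})+(\tilde\eta_k-\eta_k)(\tilde y_k-y_k)\big]=\langle\tilde c-c,\tilde y-y\rangle=-\|\tilde y-y\|_2^2 .$$
Thus $y^n\to y$ coordinatewise. Taking constant sequences shows that the sets $\partial\Phi(y)$ are disjoint.

**Step 2: the subgradient is constant along paths.** Let $\gamma:[0,1]\to\operatorname{dom}\partial f$ be continuous, and define $y(t)\in c_{00}$ by $\gamma(t)\in\partial\Phi(y(t))$. By Step 1, each coordinate $y_j(\cdot)$ is continuous. Let $P$ be the closed set of points having no neighbourhood on which $y(\cdot)$ is constant, and suppose that $P\neq\emptyset$.

By Baire's theorem there are $n$ and an interval $J$, relatively open in $[0,1]$ and meeting $P$, such that $y_k=0$ on $J\cap P$ for all $k>n$. Each component of $J\setminus P$ has an endpoint in $J\cap P$, and $y(\cdot)$ is constant on its closure. So $y_k=0$ on all of $J$ for $k>n$.

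Since $y(\cdot)$ is not constant on $J$, there are $j$, $r\in\mathbb Q$ and $t_0,t_1\in J$ with $y_j(t_0)<r<y_j(t_1)$. Choose $k>n$ with $(j_k,r_k)=(j,r)$. If $j_l=k$, then $l>k>n$. Hence (6) and Lemma 6.1 give, for $t\in J$ with $y_j(t)\ne r$,
$$\gamma_k(t)=2^{-k}\sin\frac1{y_j(t)-r}+\sum_{l:\,j_l=k}2^{-l}\chi'(-r_l).$$
The last sum does not depend on $t$.

Among the points between $t_0$ and $t_1$ where $y_j=r$, let $t_*$ be the nearest to $t_1$. As $t$ tends to $t_*$ from the side of $t_1$, the sine keeps taking both values $1$ and $-1$. This contradicts the continuity of $\gamma_k$.

So $P=\emptyset$, and $\gamma$ stays in one set $\partial\Phi(y)$. These sets are convex, so they are the path components. ∎

**Proposition 6.3** *In a Fréchet space without a continuous norm, the sequential chain rule fails for some closed hyperplane.*

*Proof* Write $X=\mathbb R^{\mathbb N}\oplus X_0$, and denote the coordinates of the first summand by $t,s_1,s_2,\dots$. Put
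$$g=-\sum_k2^{-k}\sqrt{t\,s_k}\quad\text{on }[0,1]^{\mathbb N}\times\{0\},$$
and $g=+\infty$ elsewhere. Then $g\in\Gamma_e(X)$. For $M=\{t=0\}$ and $x_0=(0,\frac12,\frac12,\dots)$ we have $0\in\partial(g|_M)(x_0)$.

Suppose that $x_n^*\in\partial g(x_n)$, $x_n\to x_0$ and $x_n^*|_M\to0$ weak\*. By equicontinuity, there is $k$ such that all the $x_n^*$ vanish on the $s_k$-axis. For large $n$ we have $0<s_k(x_n)<1$. If $t(x_n)=0$, the derivative of $g$ at $x_n$ in the direction of increasing $t$ is $-\infty$. If $t(x_n)>0$, its partial derivative with respect to $s_k$ is nonzero. Both cases contradict $x_n^*\in\partial g(x_n)$. ∎

## 7 The characterizations

When $X$ has no continuous norm, we use Proposition 2.2(c) to extend the function of Theorem 6.2 by $+\infty$ outside $\mathbb R^{\mathbb N}$. The extension belongs to $\Gamma_e(X)$, and the domain of its subdifferential is unchanged.

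**Theorem 7.1** *Let $X$ be a Fréchet space.*

*(a) The set $\operatorname{dom}\partial f$ is connected for every $f\in\Gamma_e(X)$ if and only if $X$ has (S).*

*(b) It is weakly pathwise connected for every $f\in\Gamma_e(X)$ if and only if $X$ has a continuous norm.*

*Both statements remain true with $\operatorname{gph}\partial f$ in place of $\operatorname{dom}\partial f$.*

*Proof* The domain is a continuous image of the graph. So it suffices to combine Theorem 4.3 with Theorems 5.3 and 6.2. ∎

**Theorem 7.2** *For a Fréchet space $X$, the following statements are equivalent.*

*(a) $X$ has (S) and a continuous norm.*

*(b) $\operatorname{gph}\partial f$ is pathwise connected for every $f\in\Gamma_e(X)$.*

*(c) $\operatorname{dom}\partial f$ is pathwise connected for every $f\in\Gamma_e(X)$.*

*(d) For every $f\in\Gamma_e(X)$ there are continuous maps $\rho_n:\operatorname{dom}f\to\operatorname{dom}\partial f$ converging pointwise to the identity.*

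*(e) $X$ satisfies the sequential chain rule.*

*Proof* Statement (a) implies the others by Theorems 4.3, 4.4 and 4.5. Clearly (b) implies (c), and (c) implies (a) by Theorem 7.1. Propositions 5.4 and 6.3 show that (e) implies (a).

It remains to show that (d) implies (a). Since $\operatorname{dom}f$ is convex, the range of each $\rho_n$ lies in one path component of $\operatorname{dom}\partial f$. For the function of Theorem 5.3, each $\rho_n$ is therefore constant. For the function of Theorem 6.2, the first coordinate of each $\rho_n$ varies by at most $2$, whereas the first coordinate is unbounded on $\operatorname{dom}f$. In neither case can $(\rho_n)$ converge pointwise to the identity. ∎

We finish with the consequence for convex sets. A *proper support point* of $C$ is a point where some $x^*\in X^*$, not constant on $C$, attains its supremum over $C$.

**Corollary 7.3** *Let $X$ be a Fréchet space. If $X$ has (S), then the proper support points of every weakly compact convex set not contained in a line form a connected set. Otherwise, $X$ contains an infinite-dimensional weakly compact convex set whose proper support points form an infinite zero-dimensional set.*

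*Proof* Suppose that $X$ has (S), and let $C$ be such a set. We may assume that $0\in C$ and that $C$ spans a dense subspace of $X$. Let $p$ have (S), and take $E$ and $\pi$ as in Theorem 4.3, with $p$ so large that $\dim E\ge2$.

By the theorem of De Bernardi and Veselý stated in Sect. 1, the set $S_p$ of support points of $\pi(C)$ is connected. The map $\pi:C\to\pi(C)$ has convex fibres, and it is closed by (S) and Proposition 2.2(b). So $C\cap\pi^{-1}(S_p)$ is connected. These sets increase with $p$, and their union is the set of proper support points of $C$.

If $X$ fails (S), take the function $f$ constructed for Theorem 5.3 and put $C=[f\le f(0)+1]$. This set is weakly compact, convex and infinite-dimensional. Let $x$ be a proper support point of $C$, with functional $x^*$. Slater's condition holds at $0$, so there is $\lambda\ge0$ such that $x$ minimizes $\lambda f-x^*$ on $\operatorname{dom}f$. Lemma 5.2(a) excludes $\lambda=0$. Hence $x$ belongs to the zero-dimensional set $\operatorname{dom}\partial f$.

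Finally, there are infinitely many proper support points. Otherwise some functional not constant on $C$ would vanish at all of them, although it attains both its maximum and its minimum over $C$ at such points. ∎

*Remark 1* Applied to the diagonal of $X\times X$, Theorem 4.5 shows that the sum rule for two epi-pointed functions [3, Theorem 4.7] also holds with sequences in every Fréchet space with (S) and a continuous norm. We do not know whether (S) is necessary for that particular rule. Proposition 5.4 does not decide this, because the indicator function of a hyperplane is not epi-pointed.
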